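\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\prob}{pr}
\DeclareMathOperator{\E}{E}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Adaptive Lasso Consistency for Sparse High Dimensional Directed Acyclic Graphs, with a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian directed acyclic graph (\textsc{dag}) with ordered nodes can be estimated by one penalized regression per node. The main theorem of Shojaie and Michailidis (2009) asserts that the adaptive lasso recovers such a graph with exponentially small error probability, without neighborhood stability. In this paper, we show that the theorem is false as printed, and give a short proof of a corrected version with the same estimator, conclusions and rate. The correction consists of two inequalities between exponents, both sharp up to a boundary case, and a lower bound on the initial penalty when the number of nodes exceeds half the sample size. The proof rests on the fact that minimizing the lasso criterion over irrelevant coefficients leaves an even convex function of the response. It needs no restricted eigenvalue theorem and no earlier result on the lasso. With a different choice of tuning parameters, the same proof covers all the sparsity levels and signal strengths of the original statement.
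\end{abstract}

\section{Introduction}

Directed acyclic graphs describe how each variable in a system depends on those that precede it. If the order of the variables is known, learning the graph amounts to selecting, for each node, the relevant predecessors. The lasso \citep{tib} selects consistently only under a restrictive condition, known as neighborhood stability or irrepresentability \citep{mb,zy}. \citet{sm} therefore studied the adaptive lasso of \citet{zou}, with weights taken from an initial lasso fit. Their main result, Theorem~4.3, states that the graph is then recovered with probability $1-O\{\exp(-cn^\zeta)\}$ when the penalty is $\lambda\asymp n^{-(1-\zeta)/2}$. Their argument builds on a Frobenius norm bound of \citet{lf} and on Lemma~A.2 of \citet{mb}. All our references to their paper are to the arXiv version of November 2009.

That statement cannot be proved as it stands. Let $X_2=n^{-1/4}X_1+Z_2$, with $X_1$ and $Z_2$ independent standard normal variables. The hypotheses allow $\zeta=1/4$, so that $\lambda\asymp n^{-3/8}$. The initial estimate is close to $n^{-1/4}$, and the usual weight is its reciprocal. The edge thus carries a penalty of order $n^{-1/8}$, against a sample covariance of order $n^{-1/4}$, and is missed with probability tending to one. The error in the original argument is at the end of part (i), where the weights are taken to be at most one, although by definition they are at least one.

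The closest earlier result is due to \citet{zgb}. They reduced selection by the adaptive lasso to a sup-norm bound for the initial estimate, which they derived from the restricted eigenvalue analysis of \citet{brt}. Their error probabilities are polynomial in the dimension $p$. \citet{gbz} showed that a weighted form of irrepresentability remains essentially necessary. The exponential rate raises a further difficulty: the standard analysis works on the event that the initial penalty, of order $(\log p/n)^{1/2}$, dominates the noise, and this event fails with probability that is only polynomially small. \citet{blt} showed how to separate the penalty from the confidence level. The shortest route that we know through the literature combines their bounds with a restricted eigenvalue theorem for Gaussian matrices \citep{rwy} and the reduction of \citet{zgb}. It requires a large enough constant in the initial penalty.

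In this paper, we replace that analysis of the initial estimate by a symmetry argument. An error in a few coefficients adds independent Gaussian noise to the residual. After the other coefficients have been minimized out, the criterion is an even convex function of this residual, so the extra noise increases its mean. One concentration inequality then bounds the error. The penalty need not dominate the noise, and any positive constant in it will do. We also determine, up to a boundary case, the exponents for which the original statement is true.

Several ingredients are borrowed. Locating a minimizer through concentration of a partially minimized criterion follows \citet{cha}. The symmetry step is the elementary convex case of the inequality of \citet{anderson}, and expected Moreau envelopes are central in \citet{tah}. \citet{bz} obtain a sup-norm bound for the lasso by splitting off an independent part of a Gaussian design and interpolating. Our second stage is the usual verification of optimality conditions \citep{mb,wai,zgb}, and our main counterexample adapts a familiar design that violates irrepresentability \citep{zy,zou}.

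\section{Representation of Directed Acyclic Graphs}

Let $X=(X_1,\ldots,X_p)\sim N(0,\Sigma)$, $p\ge2$, follow the structural equations
\[
X_i=\sum_{j<i}\theta^i_jX_j+Z_i,\qquad i=1,\ldots,p,
\]
with independent $Z_i\sim N(0,\sigma_i^2)$. Node $i$ has parents $pa_i=\{j:\theta^i_j\neq0\}$. We write $E$ for the set of edges, $s$ for their number, and $A=(\theta^i_j)$ for the lower triangular adjacency matrix. All of these may vary with $n$.

The $n\times p$ data matrix $\X$ has independent rows distributed as $X$. Its columns are $\X_j$, those indexed by a set $T$ form $\X_T$, and $\Z_i$ holds the $n$ values of $Z_i$.

\section{Penalized Estimation of \textsc{dag}s}

For each $i\geq2$, the initial estimate $\tilde\theta^i$ is any minimizer of $n^{-1}\|\X_i-\sum_{j<i}\vartheta_j\X_j\|^2+\lambda^0\|\vartheta\|_1$, where $\|\cdot\|$ is the Euclidean norm. Given a fixed power $\gamma>0$, the adaptive lasso estimate $\hat\theta^i$ is any minimizer of
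\[
Q_i(\vartheta)=n^{-1}\Big\|\X_i-\sum_{j<i}\vartheta_j\X_j\Big\|^2+\lambda\sum_{j<i}w_{ij}|\vartheta_j|,
\qquad w_{ij}=1\vee|\tilde\theta^i_j|^{-\gamma}.
\]
An infinite weight forces its coefficient to vanish. The supports of the $\hat\theta^i$ define $\widehat{pa}_i$ and $\hat E$, and $\hat\theta^{i,pa_i}$ minimizes $Q_i$ over vectors supported on $pa_i$. The penalties are deterministic. They may depend on $i$, provided that the conditions below hold uniformly.

\section{Asymptotic Properties}

\subsection{Preliminaries}

Throughout, $n$ is large and $c,C$ are positive constants that may change between occurrences. We use three standard facts about the normal distribution.
\begin{enumerate}
\item[(G-1)] For $u<1/2$, $\E\exp(u\chi^2_k)=(1-2u)^{-k/2}$. Hence $\prob(\chi^2_k\ge x)\le2^{k/2}e^{-x/4}$.
\item[(G-2)] Let $k\le n$ and $x>0$. With probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times k$ standard normal matrix are within $k^{1/2}+x$ of $n^{1/2}$ \citep[Theorem~II.13]{ds}.
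\item[(G-3)] If $G$ is a standard normal vector and $f$ has a Lipschitz gradient, then
\[
\E\exp\{f(G)-\E f(G)\}\le\E\exp\{2\|\nabla f(G)\|^2\}.
\]
This is the Maurey--Pisier inequality \citep[Theorem~2.2]{pis}, with $\pi^2/8$ rounded up.
\end{enumerate}

\subsection{Assumptions}

The assumptions on the model are those of \citet{sm}, whose labels we keep for the first three.
\begin{enumerate}
\item[(A-$0'$)] For some $a>0$ and $0\le b<1/2$, $p=O(n^a)$, $\max_i\card(pa_i)=O(n^b)$ and $sn^{2b-1}\log n\to0$.
\item[(A-1)] The conditional variances $\sigma_i^2$ are at least a constant $\nu>0$.
\item[(A-2)] For some $\delta>0$ and $b<\xi\le1$, each edge $j\to i$ has partial correlation $|\pi_{ij}|\ge\delta n^{-(1-\xi)/2}$.
\item[(E)] The eigenvalues of $\Sigma$ lie in $[K^{-1},K]$ for a constant $K$.
\end{enumerate}
The restrictions $b<1/2$ and $\xi\le1$ exclude only graphs that are eventually empty. Condition (E) is not listed in the original theorem, but is invoked in Section~4.3 of that paper and used in its proof. It is attributed there to Remark~2.2, which gives no uniformity in $n$. We state it explicitly, and show in section~\ref{sec:perf} that it cannot be omitted.

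In (A-2), we condition on the other predecessors of $i$. Conditioning on descendants as well would admit the model $X_2=e^{-n}X_1+Z_2$, $X_3=X_1+X_2+Z_3$, in which no method can detect the edge $1\to2$. Our counterexamples satisfy (A-2) in both senses.

Let $v=\Var(X_j\mid X_k,\,k<i,\,k\ne j)\in[K^{-1},K]$. Then $\pi_{ij}^2=v(\theta^i_j)^2/\{v(\theta^i_j)^2+\sigma_i^2\}$, and the denominator, a conditional variance of $X_i$, lies in $[\nu,K]$. Thus (A-2) is equivalent to
\begin{equation}\label{eq:min}
|\theta^i_j|\ge cm\quad(j\in pa_i),\qquad m=n^{-(1-\xi)/2}.
\end{equation}
Since $K^{-1}\|\theta^i\|^2\le\Var(X_i)\le K$, a node has $O(m^{-2})$ parents. It also has at most $s$ parents. Therefore
\[
q:=1+\max_i\card(pa_i)=O(n^\beta),\qquad\beta=\min(b,\,1-2b,\,1-\xi).
\]

For the initial penalty we assume the following.
\begin{enumerate}
\item[(I)] $\lambda^0=O\{(\log p/n)^{1/2}\}$, and for some $d_0>0$, $\lambda^0\ge d_0(\log p/n)^{1/2}$ whenever $p>n/2$.
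\end{enumerate}
The original statement has only the upper bound. As $d_0$ is arbitrary, (I) covers the normal quantile rule recommended in Section~4.4 of that paper, at every fixed significance level.

\subsection{Asymptotic Consistency of \textsc{dag} Estimation}

The corrected theorem reads as follows.

\begin{theorem}[Variable Selection Consistency]\label{thm:main}
Assume (A-$0'$), (A-1), (A-2), (E) and (I). Let $b<\zeta<\xi$ and $\lambda\asymp n^{-(1-\zeta)/2}$, and suppose that
\begin{equation}\label{eq:cond}
\beta+\gamma(1-\xi)<\xi-\zeta,\qquad\beta\le\gamma(\xi-\zeta).
\end{equation}
Then there is $c>0$ such that, with probability $1-O\{\exp(-cn^\zeta)\}$, the following hold for all $i$ simultaneously:
\begin{enumerate}
\item[(i)] $\sign(\hat\theta^{i,pa_i}_j)=\sign(\theta^i_j)$ for all $j\in pa_i$;
\item[(ii)] $\widehat{pa}_i\subseteq pa_i$;
\item[(iii)] $pa_i\subseteq\widehat{pa}_i$;
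\item[(iv)] $\hat E=E$.
\end{enumerate}
On the same event, $\hat\theta^i$ is unique and equals $\hat\theta^{i,pa_i}$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The first inequality in \eqref{eq:cond} keeps the shrinkage below the smallest coefficient. The second lets the weight of each non-parent dominate the Euclidean norm of the weights of the parents. Both hold for every $\gamma$ when $\xi=1$, that is, when the partial correlations of the edges stay away from zero.

\subsection{Choice of the Tuning Parameter}

The restriction \eqref{eq:cond} comes from the prescribed size of $\lambda$. The weights of non-parents are already large, so a smaller penalty suffices to exclude them. This is also the principle behind the tuning in \citet{zgb}.

\begin{theorem}[Other Tuning Parameters]\label{thm:tune}
Assume (A-$0'$), (A-1), (A-2), (E) and (I), and let $b<\zeta<\xi$. The conclusions of Theorem~\ref{thm:main} hold if $\lambda\asymp n^{-\ell/2}$, where
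\begin{equation}\label{eq:tune}
\beta+(1+\gamma)(1-\xi)<\ell\le(1+\gamma)(1-\zeta),\qquad\beta\le\gamma(\xi-\zeta).
\end{equation}
In particular, they hold for every $b<\zeta<\xi$ if $\gamma\ge b/(\xi-\zeta)$ and $\lambda\asymp n^{-(1+\gamma)(1-\zeta)/2}$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} is the case $\ell=1-\zeta$, and the Appendix proves both at once.
\end{proof}

\section{Performance Analysis}\label{sec:perf}

We now examine the estimator when one of the conditions absent from the printed statement is violated.

\begin{theorem}[Necessity of the Corrections]\label{thm:nec}
Let $0\le b<1/2$, $b<\zeta<\xi\le1$, $\gamma>0$ and $\lambda\asymp n^{-(1-\zeta)/2}$. In each case below, there are models with $\sigma_i=1$ that satisfy (A-$0'$), (A-1) and (A-2), for which the probability that (i) or (ii) fails is not $O\{\exp(-cn^\zeta)\}$ for any $c>0$.
\begin{enumerate}
\item[(a)] $\beta+\gamma(1-\xi)>\xi-\zeta$. Here (E) holds, and $\lambda^0$ is any sequence satisfying (I).
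\item[(b)] $\beta>\gamma(\xi-\zeta)$. Again (E) holds, and $\lambda^0$ is any sequence satisfying (I).
\item[(c)] $b=0$, $\xi=1$, $p=n+1$ and $\lambda^0=0$. Here (E) and \eqref{eq:cond} hold, and the lower bound in (I) fails.
\item[(d)] $b=0$, $\xi=1$, $p=3$ and $\lambda^0=0$. Here (I) and \eqref{eq:cond} hold, and (E) fails.
\end{enumerate}
\end{theorem}
\begin{proof}
The models are constructed at the end of the Appendix.
\end{proof}

If $b=1/4$ and $\xi=2/5$, case (a) applies to every $\gamma>0$ and every $\zeta\in(b,\xi)$. The printed statement therefore cannot be rescued by a favorable choice of these two parameters.

\section{Conclusion}

The adaptive lasso recovers an ordered Gaussian \textsc{dag} at the rate claimed by \citet{sm}, without neighborhood stability, provided that its tuning parameters are compatible with the sparsity and the signal strength. The initial estimate can be controlled by symmetry, convexity and Gaussian concentration. Two cases are not decided here: equality in the first part of \eqref{eq:cond}, and positive initial penalties of smaller order than $(\log p/n)^{1/2}$ when $p>n/2$.

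\appendix
\section*{Appendix: Technical Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{theorem}{0}

Put $\eps=n^{-(1-\zeta)/2}$ and $\tau=\eta\eps$, where $\eta\in(0,1]$ is a constant to be chosen. Then
\begin{equation}\label{eq:scales}
n\tau^2=\eta^2n^\zeta,\qquad q\log n=o(n\tau^2),\qquad\lambda^0q^{1/2}=o(\tau),\qquad\tau=o(m).
\end{equation}
Call an event \emph{likely} if it fails with probability $O\{\exp(-cn^\zeta)\}$, with constants that may depend on $\eta$ but not on the nodes involved. As $p=O(n^a)$, an intersection of likely events over all nodes, or pairs of nodes, is likely. We may therefore fix $i$ and drop it from $\theta^i$, $w_{ij}$, $Q_i$, $\sigma_i$ and $\Z_i$. Write $P=pa_i$. By (G-1), the following event is likely:
\[
\mathcal B=\big\{\|\Z\|^2\le2Kn\ \text{ and }\ \|\X_j\|^2\le2Kn\text{ for all }j\big\}.
\]

\begin{lemma}\label{lem}
Under (A-$0'$), (A-1), (A-2), (E) and (I), with $b<\zeta<\xi$, the event $\|\tilde\theta-\theta\|_\infty\le\tau$ is likely for each fixed $\eta$.
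\end{lemma}

\begin{proof}
Fix $j<i$, let $T=P\cup\{j\}$, and let $U$ consist of the other predecessors of $i$. Define
\[
M(y)=\min_g\big\{\|y-\X_Ug\|^2+n\lambda^0\|g\|_1\big\},\qquad D(t)=M(\Z-\X_Tt)-M(\Z).
\]
The function $M$ is nonnegative, even and convex, with $M(0)=0$. It has the form $\min_v\{\|y-v\|^2+\psi(v)\}$ with $\psi$ closed, proper and convex, so its gradient exists and is $2$-Lipschitz \citep{mor}. In particular, $\|\nabla M(y)\|\le2\|y\|$.

The error $\tilde\theta_T-\theta_T$ minimizes the convex function $D(t)+n\lambda^0(\|\theta_T+t\|_1-\|\theta_T\|_1)$, which vanishes at $0$. If the error has norm above $\tau$, convexity gives a point $t$ with $\|t\|=\tau$ and $D(t)\le n\lambda^0q^{1/2}\tau=o(n\tau^2)$. It thus suffices to show that
\begin{equation}\label{eq:goal}
\min_{\|t\|=\tau}D(t)\ge cn\tau^2
\end{equation}
is likely. Fix $t$ with $\|t\|=\tau$, and let $\E_U$ denote expectation given $\X_U$.

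\emph{The mean.} Gaussian regression on $\X_U$ gives $\X_Tt=\mu+\rho W$, where $\mu$ is a function of $\X_U$ and $W$ is standard normal and independent of $(\X_U,\Z)$. By (E), $\tau^2/K\le\rho^2\le K\tau^2$. The vector $\Z-\rho W$ has the law of $r\Z$, where $r=(1+\rho^2/\sigma^2)^{1/2}\ge1+c\tau^2$. Using symmetry and then convexity twice,
\begin{equation}\label{eq:key}
\E_UM(\Z-\X_Tt)=\tfrac12\E_U\{M(r\Z-\mu)+M(r\Z+\mu)\}\ge\E_UM(r\Z)\ge r\E_UM(\Z).
\end{equation}

We claim that $\E_UM(\Z)\ge cn$ whenever the columns of $\X_U$ obey the bound in $\mathcal B$. If $p\le n/2$, this holds because $M(\Z)$ is at least the squared distance from $\Z$ to their span. Otherwise, with conditional probability at least $1/2$, we have $\|\Z\|^2\ge\nu n/2$ and $\|\X_U^\T\Z\|_\infty\le4K(n\log p)^{1/2}$. Then, with $\alpha=\min\{1,d_0/(8K)\}$, every $g$ satisfies
\[
\|\Z-\X_Ug\|^2\ge2\alpha\Z^\T(\Z-\X_Ug)-\alpha^2\|\Z\|^2\ge\alpha\|\Z\|^2-n\lambda^0\|g\|_1.
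\]
So $M(\Z)\ge\alpha\nu n/2$ on that event, and the claim follows. By \eqref{eq:key}, there is $c_1>0$ such that $\E_UD(t)\ge2c_1n\tau^2$ on $\mathcal B$.

\emph{The fluctuation.} Given $\X_U$, regard $D(t)$ as a function of the standard normal vector $(\Z/\sigma,W)$. Its gradient has squared norm at most
\[
4\sigma^2\|\X_Tt\|^2+4\rho^2\|\Z-\X_Tt\|^2.
\]
Unconditionally, $\X_Tt$ and $\Z$ are independent, and have independent centered normal entries of variance at most $K\tau^2$ and $K$ respectively. The display is therefore at most $C\tau^2$ times a $\chi^2_{2n}$ variable. Apply (G-3) given $\X_U$, average over $\X_U$ and use (G-1). With Markov's inequality, this gives, for a small constant $u>0$,
\begin{equation}\label{eq:conc}
\prob\{D(t)\le\E_UD(t)-c_1n\tau^2\}\le\exp\{-(c_1u-Cu^2)n\tau^2\}\le\exp(-cn\tau^2).
\end{equation}

The sphere $\|t\|=\tau$ has an $n^{-2}$-net of at most $(3n^2)^q=\exp\{o(n\tau^2)\}$ points. By \eqref{eq:conc}, it is likely that $D\ge c_1n\tau^2$ at all of them. On $\mathcal B$, for $\|t\|\le1$,
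\[
\|\nabla_tD(t)\|\le2\|\X_T\|_F(\|\Z\|+\|\X_T\|_F)\le8Knq\le n^2.
\]
Passing from the net to the sphere thus costs at most $1$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:tune}]
In this proof, $C$ does not depend on $\eta$. Put $L=\lambda n^{\beta/2}m^{-\gamma}$. The three inequalities in \eqref{eq:tune} say, in order, that
\begin{equation}\label{eq:three}
L=o(m),\qquad\eps=O(\lambda\eps^{-\gamma}),\qquad L=O(\lambda\eps^{-\gamma}).
\end{equation}
Let $\Pi_j$ be the projection onto the span of $\X_P$ and $\X_j$, which has dimension at most $q$. By (G-2), (G-1) and \eqref{eq:scales}, it is likely that
\[
\|h\|\le Cn^{-1/2}\|\X_Ph\|\ \text{ for all }h,\qquad\max_{j<i}\|\Pi_j\Z\|\le n^{1/2}\tau.
\]
We work on the intersection of this event with $\mathcal B$ and the event of Lemma~\ref{lem}. There, by \eqref{eq:min} and $\tau=o(m)$,
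\[
\lambda\|w_P\|\le CL,\qquad w_j\ge\tau^{-\gamma}\quad(j\notin P).
\]

Let $h=\hat\theta^{i,pa_i}_P-\theta_P$. Since $Q(\hat\theta^{i,pa_i})\le Q(\theta)$,
\[
\|\X_Ph\|^2\le2\Z^\T\X_Ph+n\lambda\|w_P\|\,\|h\|\le Cn^{1/2}(\eps+L)\|\X_Ph\|.
\]
Hence $n^{-1/2}\|\X_Ph\|$ and $\|h\|$ are at most $C(\eps+L)=o(m)$, and (i) follows from \eqref{eq:min}.

Let $\R=\Z-\X_Ph$ be the residual. For each predecessor $j\notin P$, \eqref{eq:three} gives
\[
2n^{-1}|\X_j^\T\R|\le2n^{-1}\|\X_j\|\,(\|\Pi_j\Z\|+\|\X_Ph\|)\le C(\eps+L)\le C\lambda\eps^{-\gamma}=C\eta^\gamma\lambda\tau^{-\gamma}.
\]
Choose $\eta$ so that $C\eta^\gamma<1$; the right side is then less than $\lambda w_j$. Convexity of the squared loss and optimality of $\hat\theta^{i,pa_i}$ in the coordinates of $P$ yield, for all $\vartheta$,
\[
Q(\vartheta)-Q(\hat\theta^{i,pa_i})\ge\sum_{j<i,\ j\notin P}\big(\lambda w_j-2n^{-1}|\X_j^\T\R|\big)|\vartheta_j|.
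\]
Every minimizer of $Q$ is therefore supported on $P$. As $\X_P$ has full column rank, the minimizer is unique and equals $\hat\theta^{i,pa_i}$. Together with (i), this proves (ii)--(iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
For (a)--(c), take $\omega\in\{0,1\}$ and $k=O(n^b)$ with $km^2\le4$, and let
\[
X_{k+1}=k^{-1/2}\sum_{l\le k}X_l+Z_{k+1},\qquad X_p=m\sum_{l\le k}X_l-\omega mX_{k+1}+Z_p.
\]
No other node has parents, and all $\sigma_i=1$. Since $\|A\|_F^2\le6$ and $A^3=0$, both $I-A$ and its inverse $I+A+A^2$ are bounded, so (E) holds. Nonzero coefficients have modulus at least $m/2$, so (A-2) holds. It also holds when conditioning on all other variables, because $-\Sigma^{-1}_{k+1,l}=k^{-1/2}+\omega m^2$ for $l\le k$ and $-\Sigma^{-1}_{pj}=\theta^p_j$. We consider the node $i=p$.

Let $\mathcal F$ be the event that the sample and population covariance matrices of $(X_1,\ldots,X_{k+1},X_p)$ differ by at most $\tau$ in operator norm. It is likely by (G-2). Suppose that $\varphi$ minimizes $Q$ over vectors supported on $\{1,\ldots,k+1\}$, with $\varphi_1,\ldots,\varphi_k>0$, and let $\R$ be its residual. Since $Q(\varphi)\le Q(0)$, we have $\|\R\|\le\|\X_p\|$, so $\|\varphi\|\le C$ on $\mathcal F$. It follows that $n^{-1}\Z_{k+1}^\T\R$ is within $C\tau$ of its population value $\theta_{k+1}-\varphi_{k+1}$. Summing the optimality conditions $\lambda w_l=2n^{-1}\X_l^\T\R$ over $l\le k$, we obtain on $\mathcal F$
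\begin{equation}\label{eq:nec1}
\lambda k^{-1/2}\sum_{l\le k}w_l=2n^{-1}(\X_{k+1}-\Z_{k+1})^\T\R\le2n^{-1}\X_{k+1}^\T\R+2(\varphi_{k+1}-\theta_{k+1})+C\tau.
\end{equation}
If $\omega=0$ and both (i) and (ii) occur, we can take $\varphi=\hat\theta^p=\hat\theta^{p,pa_p}$. Then $\varphi_{k+1}=\theta_{k+1}=0$ and $2n^{-1}|\X_{k+1}^\T\R|\le\lambda w_{k+1}$. As $\lambda\asymp\eps$, this gives
\begin{equation}\label{eq:nec2}
k^{-1/2}\sum_{l\le k}w_l\le w_{k+1}+C\eta,
\end{equation}
with $C$ independent of $\eta$.

For (a) and (b), let $k=\lfloor n^{\beta'}\rfloor$ and $p=k+2$. Here $\beta'=0$ if $\beta=0$; otherwise $\beta'\in(0,\beta)$ is so close to $\beta$ that it satisfies the same strict inequality. Since $s\le2k+1$ and $\beta'<1-2b$, (A-$0'$) holds. By Lemma~\ref{lem}, it is likely that
\begin{equation}\label{eq:nec3}
k^{-1/2}\sum_{l\le k}w_l\ge k^{1/2}(2m)^{-\gamma}.
\end{equation}

To prove (a), take $\omega=1$. If (i) occurs, then $\varphi=\hat\theta^{p,pa_p}$ has $\varphi_{k+1}<0$, and so $\X_{k+1}^\T\R<0$. Now \eqref{eq:nec1} and \eqref{eq:nec3} give $\lambda k^{1/2}m^{-\gamma}\le Cm$, contradicting $\beta'+\gamma(1-\xi)>\xi-\zeta$. Thus (i) fails with probability tending to one.

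To prove (b), take $\omega=0$. Choose $\zeta'$ with $\max(b,\xi-\beta'/\gamma)<\zeta'<\zeta$, and put $\eps'=n^{-(1-\zeta')/2}$. Let $\bar\theta$ be the least squares estimate. Given the predictors, $\bar\theta_{k+1}$ is centered normal with variance at least $\|\X_{k+1}\|^{-2}$, which is at least $1/(4n)$ with probability at least $1/2$. Therefore
\[
\prob(|\bar\theta_{k+1}|\ge2\eps')\ge\exp(-Cn^{\zeta'}).
\]
On $\mathcal F$, the optimality conditions for $\tilde\theta$ give $\|\tilde\theta-\bar\theta\|\le C\lambda^0k^{1/2}=o(\eps')$. When both events occur, $w_{k+1}\le(\eps')^{-\gamma}=o(k^{1/2}m^{-\gamma})$, so \eqref{eq:nec2} and \eqref{eq:nec3} are incompatible. Hence (i) or (ii) fails with probability at least $\exp(-Cn^{\zeta'})-O\{\exp(-cn^\zeta)\}$, as required.

To prove (c), take $k=4$, $\omega=0$ and $p=n+1$. The last node has $n$ predecessors, so its initial fit interpolates the data. Let $v$ be a unit vector, chosen as a function of the $n-1$ predictors other than $\X_5$, and orthogonal to them. Then $\tilde\theta_5=v^\T\Z_p/v^\T\Z_5$ is standard Cauchy, so $w_5=1$ with probability $1/2$. In that case \eqref{eq:nec2} implies $2\le1+C\eta$, which is false for small $\eta$. Hence (i) or (ii) fails with probability at least $1/2-o(1)$.

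For (d), take instead $X_1=Z_1$, $X_2=e^nX_1+Z_2$ and $X_3=Z_3$. The only edge has $\pi_{21}\to1$. Both $n^{1/2}\tilde\theta^3_2$ and $e^{-n}n^{-1/2}\X_2^\T\X_3$ are asymptotically standard normal. Thus $\lambda w_{32}=O_p(n^{\gamma/2})$, and $2n^{-1}|\X_2^\T\X_3|>\lambda w_{32}$ with probability tending to one. In that case zero does not minimize $Q_3$, and (ii) fails.
\end{proof}

\end{document}
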